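# How Large a Subsample Is Needed to Choose Model Averaging Weights for Massive Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing model averaging weights on a random subsample is a natural shortcut for massive data. We determine how large the subsample must be. We consider nested least squares models fitted to $N$ observations, with Gaussian errors and Gaussian covariates whose unknown covariance has eigenvalues in $[1,\kappa]$, $\kappa>1$. The model with $s$ covariates has approximation error $O(s^{-2\alpha})$. With $d=N^{1/(2\alpha+1)}$, the goal is to match the risk of the best full-data weights up to $o(d/N)$, in probability and uniformly over this class.

For $\alpha\ge1/4$, this is possible if and only if the subsample size is of larger order than $N/\sqrt d$. For $\alpha<1/4$, the critical size is, up to a power of $\log N$,

$$d\,\exp\left\{-\sqrt{\Big(\frac1\alpha-4\Big)\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\log d}\right\}.$$

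This is polynomially larger than what suffices for a known covariance, yet too small to fit a model of dimension $d$. One weight choice, which knows neither $\alpha$ nor $\kappa$, attains both bounds. For no $\alpha$ is a subsample of size $O(N^{2/3})$ sufficient in this uniform sense.

**Keywords:** distributed data, information percolation, minimax lower bound, model averaging, optimality, subsampling.

## 1. Introduction

When a data set is very large, tuning a procedure can cost much more than fitting it once. The cost of fitting can be spread over machines by averaging local estimators, and the accuracy of this approach is well studied (Zhang et al., 2013; Dobriban and Sheng, 2021). The cost of tuning is often reduced by using only a small part of the data. Much less is known about this second shortcut.

In model averaging, the tuning parameters are the weights of the candidate models. Hansen (2007) chose them by a Mallows criterion and proved asymptotic optimality on a discrete weight set. Wan et al. (2010) allowed continuous weights, and Peng et al. (2023) allowed the collection of all nested models. Peng (2026) gave minimax rates for the excess risk, and Wan et al. (2025) gave a minimax lower bound for estimating the weights. In these works the whole sample is available for choosing the weights.

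Zhang, Liu and Zou (2023) developed Mallows model averaging for distributed data. They also suggested that weights computed on a simple random subsample could serve for the complete data. Their theory does not settle this, because the target of their weight estimator is optimal for the local sample size. Optimal weights move towards larger models as the sample grows, so the subsample must be used to extrapolate. In bandwidth selection, one extrapolates by rescaling at an assumed rate (Marron, 1987; Hall and Robinson, 2009). We ask when extrapolation is possible by any method.

The closest results concern the variance explained by $p$ covariates when $m$ observations are available. For a known covariance, the critical signal strength is $\sqrt p/m$ (Ingster et al., 2010; Dicker, 2014). For an unknown, well-conditioned covariance, Kong and Valiant (2018) reach a fixed accuracy $\varepsilon$ with $m$ of order $p^{1-c/\log(1/\varepsilon)}$, by estimating polynomials in the covariance without bias. Verzelen and Gassiat (2018) rule out consistency when $m^{1+\varsigma}=o(p)$, for a condition number that is large enough in terms of $\varsigma$. Lu (2026) studies linear functionals when $p$ is proportional to $m$. Our problem requires an accuracy that vanishes with $N$, at a fixed condition number, with signal present at many scales.

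We make three contributions, all for Gaussian nested regression.

1. We construct an adaptive weight choice that can assess models with more parameters than the subsample has observations.
2. We prove a lower bound for all weight choices. It matches in order for $\alpha\ge1/4$, where the threshold reflects the classical detection rate. It matches up to a power of $\log N$ for $\alpha<1/4$, which is the main result.
3. We show that the second threshold is caused by the unknown covariance, however close $\kappa$ is to one.

Several ingredients are borrowed. The estimator combines the unbiased polynomial idea of Kong and Valiant (2018) with the momentum iteration of Polyak (1964), run on growing subspaces as in cascadic multigrid (Bornemann and Deuflhard, 1996). Robins et al. (2017) also use several resolutions within one higher-order estimator. The lower bound uses the information percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). A change of regime at smoothness $1/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988).

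Section 2 gives the framework and the weight choice. Section 3 states the results and Section 4 concludes. All proofs are in the Appendices.

## 2. Model Averaging Based on a Subsample

### 2.1 Model averaging for distributed data

We observe $N$ independent copies of $(x,y)$, where

$$y=\mu+e,\qquad \mu=\sum_{j\ge1}\theta_jx_j .$$

For $s=0,\dots,S$, the $s$th candidate model uses $x_{(s)}=(x_1,\dots,x_s)^T$. Define

$$\Sigma_s=\mathbf E\,x_{(s)}x_{(s)}^T,\qquad \beta_{\star,s}=\Sigma_s^{-1}\mathbf E\,x_{(s)}y,\qquad b_s=\mathbf E(\mu-x_{(s)}^T\beta_{\star,s})^2 .$$

Thus $\beta_{\star,s}$ is the pseudo-true coefficient and $b_s$ is the approximation error. Write $\sigma^2=\mathbf Ee^2$ and $v_s=\sigma^2+b_s$.

The data are divided among $K$ subjects, each with $n=N/K$ observations. Let $\tilde\beta_s$ be the average of the $K$ local least squares estimators in model $s$. The case $K=1$ is full-data least squares. For $w$ in the simplex $Q$ on $\{0,\dots,S\}$, the out-of-sample risk and its minimum are

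$$R_N(w)=\mathbf E\Big(\sum_{s}w_s\,x_{(s)}^T\tilde\beta_s-\mu\Big)^2,\qquad \xi_N=\min_{w\in Q}R_N(w),$$

where $(x,\mu)$ is a new draw.

A *weight choice* is a possibly randomized function $\hat w\in Q$ of a simple random subsample of size $m\le N$. Following Zhang, Liu and Zou (2023, eq. (13)), we assess it by $R_N(\hat w)$. If the subsample is kept separate from the data used for the fits, this is the conditional risk given the subsample.

### 2.2 Weight choice from a subsample

We estimate the curve $s\mapsto v_s$ with a collection of *probes*. Each probe has a size $s$, an estimate $\hat v$ and a nonrandom penalty $\mathrm{pen}$. There are two types.

**(1°) Least squares probes.** Let $\nu=\lceil N/m\rceil^2$ and $\bar s=\min(S,\lfloor m/2\rfloor)$. Let $\mathrm{RSS}_s$ be the residual sum of squares of model $s$ on the subsample. For each integer $j\ge1$ with $\nu j^4\le\bar s$, set

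$$s=\nu j^4,\qquad \hat v=\frac{\mathrm{RSS}_s}{m-s},\qquad \mathrm{pen}=\frac{\nu j^3}{N}.$$

Also set $\hat\sigma^2=\mathrm{RSS}_{\bar s}/(m-\bar s)$.

**(2°) Iterated probes.** Let $J=\lceil\log N\rceil$, and form $2J+3$ disjoint batches of size $m_0=\lfloor m/(2J+3)\rfloor$. There is one probe for each combination of:

- a size $s\le S$ of the form $\lceil m_0e^{i/J}\rceil$, $i=0,1,\dots$;
- a length $k\in\{1,\dots,J\}$;
- a momentum parameter $\varrho\in\{1/J,\dots,(J-1)/J\}$;
- a growth rate $h\in\{1/J,2/J,\dots,J\}$.

This gives $O(J^6)$ probes. For a given probe, work in $\mathbb R^s$ and put

$$D_0=\lfloor m_0/4\rfloor,\qquad D_l=\min\{s,\lceil m_0e^{lh}\rceil\}\quad(l\ge1).$$

Let $\Pi_l$ be the projection onto the first $D_l$ coordinates. Let $\beta_0=\beta_{-1}$ be the least squares estimator of model $D_0$ on batch $0$, padded with zeros. For $l=1,\dots,k$, compute

$$\beta_l=\beta_{l-1}+\frac{(1-\varrho)^2}{m_0}\sum_{(x,y)\in\text{batch }l}\Pi_lx_{(s)}\big(y-x_{(s)}^T\beta_{l-1}\big)+\varrho^2(\beta_{l-1}-\beta_{l-2}).\tag{1}$$

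Obtain an independent copy $\beta_k'$ from $J+1$ other batches. On the last batch, compute

$$\hat v=\frac1{m_0}\sum\big(y-x_{(s)}^T\beta_k\big)\big(y-x_{(s)}^T\beta_k'\big).$$

The penalty is

$$\mathrm{pen}=\frac{J^{k+4}M_k}{\sqrt{m_0}},\qquad M_k=\prod_{l=1}^k\frac{D_l}{m_0}.$$

The vector $\beta_k$ may be a very poor estimator. What matters is its mean, which determines $\mathbf E\hat v$ because the two copies are independent.

**The criterion.** Let $\tilde v_s$ be the minimum of $\hat v+\mathrm{pen}$ over all probes of size at most $s$, and let $u_s=s/\{K(n-s-1)\}$. Define

$$\hat w=\operatorname*{argmin}_w\ \hat C(w),\qquad \hat C(w)=\sum_{s,t}w_sw_t\big(\tilde v_{s\vee t}+\hat\sigma^2u_{s\wedge t}\big),\tag{2}$$

where $w\in Q$ puts no mass below the smallest probe size. Since $\tilde v_s$ is nonincreasing and $u_s$ is increasing, this is a convex quadratic program. It uses only the subsample and the numbers $m,N,K,S$.

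## 3. Theoretical Results

Fix $\alpha>0$, $B>0$ and $\kappa>1$. All limits are as $N\to\infty$. Write

$$d=N^{1/(2\alpha+1)},\qquad r=\frac dN=d^{-2\alpha},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Lambda=\log\frac1\rho .$$

The letter $C$ denotes constants that depend only on $\alpha,B,\kappa$.

**Condition 1** The sequence $x$ is centered Gaussian with $I\preceq\Sigma_s\preceq\kappa I$ for all $s$. The error $e\sim N(0,\sigma^2)$ is independent of $x$, and $1/2\le\sigma^2\le2$.

**Condition 2** $b_s\le B(s+1)^{-2\alpha}$ for all $s\ge0$.

**Condition 3** $S\le n/2-1$ and $S/d\to\infty$.

Let $\mathcal P$ be the class of distributions satisfying Conditions 1 and 2. We seek a weight choice such that

$$\sup_{P\in\mathcal P}P\{R_N(\hat w)-\xi_N>\varepsilon r\}\to0\qquad\text{for every }\varepsilon>0.\tag{3}$$

**Remark 1** *Lemma 1 gives $\xi_N\le Cr$ on $\mathcal P$. It also gives $\xi_N\asymp r$ when $b_s\asymp s^{-2\alpha}$, since any $w$ has at least half its mass on one side of $d$. An example is $\Sigma_s=I$ with $\theta_j\propto j^{-\alpha-1/2}$. In such cases, (3) yields the usual asymptotic optimality: $R_N(\hat w)/\xi_N\to1$ in probability.*

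*In the same cases, weights that are optimal at sample size $m=o(N)$ cannot be reused. By Lemma 1, half of their mass lies on models of size $O(m^{1/(2\alpha+1)})$. Their risk at size $N$ is therefore at least of order $m^{-2\alpha/(2\alpha+1)}$, which is of larger order than $r$.*

The critical subsample size is

$$m^*=\begin{cases}N/\sqrt d,&\alpha\ge1/4,\\ d\,e^{-L_*},&\alpha<1/4,\end{cases}\qquad\text{where }L_*=\sqrt{(1/\alpha-4)\,\Lambda\log d}.$$

### 3.1 Asymptotic optimality

**Theorem 1** *Under Condition 3, the weight choice (2) satisfies (3) in each of the following cases:*

*(i) $\alpha\ge1/4$ and $m/m^*\to\infty$;*

*(ii) $\alpha<1/4$ and $m\ge m^*(\log N)^{C_*}$, where $C_*$ depends only on $\alpha$ and $\kappa$.*

**Proof** See Appendix B. ■

**Remark 2** *Case (ii) allows $m=o(d)$. The weights can then be chosen correctly although no model of size comparable to $d$ can be fitted to the subsample by least squares.*

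### 3.2 Minimax lower bound

**Theorem 2** *Suppose that Condition 3 holds and $m=O(m^*)$. For every $M\ge1$ there is $\varepsilon>0$ such that, for all large $N$, every weight choice satisfies*

$$\sup_{P\in\mathcal P}P\{R_N(\hat w)\ge M\xi_N+\varepsilon r\}\ge\frac13 .$$

*This includes weight choices that know $\alpha$, $B$ and $\kappa$.*

**Proof** See Appendix B. ■

**Remark 3** *Theorems 1 and 2 have the following consequences.*

1. *When $m=O(m^*)$, the optimal risk cannot be matched uniformly even up to a constant factor.*
2. *We have $m^*=N^{\psi(\alpha)+o(1)}$ with*
$$\psi(\alpha)=\max\Big\{\frac{4\alpha+1}{4\alpha+2},\ \frac1{2\alpha+1}\Big\}.$$
*The minimum of $\psi$ is attained only at $\alpha=1/4$, where $m^*=N^{2/3}$. Hence (3) is impossible for every $\alpha$ if $m=O(N^{2/3})$.*
3. *For $\alpha<1/4$, the threshold for $\log(d/m)$ is $L_*+O(\log\log N)$. The constant in $L_*$ is therefore exact.*

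### 3.3 The role of the unknown covariance

**Theorem 3** *Suppose that Condition 3 holds, and that $\alpha$ and the covariance of $x$ are given to the statistician. For every $\alpha>0$, some weight choice satisfies (3) whenever $m\sqrt d/N\to\infty$.*

**Proof** See Appendix B. ■

For $\alpha<1/4$, knowing the covariance thus reduces the requirement from $d^{1-o(1)}$ to any order larger than $d^{1/2+2\alpha}$.

The construction behind Theorem 2 also shows that an exponent of the form obtained by Kong and Valiant (2018) is necessary for every $\kappa>1$.

**Theorem 4** *Let $k\ge0$ be an integer. There are $c>0$, depending only on $\kappa$, and $c_k>0$, depending only on $\kappa$ and $k$, with the following property. If $1\le m\le c_kp^{1-1/(2k+2)}$, then every estimator of $\sigma^2$ from $m$ observations has error at least $c\rho^{2k}$ with probability at least $1/3$, for some Gaussian regression with $p$ covariates, $\mathbf Ey^2=1$ and $I\preceq\Sigma_p\preceq\kappa I$.*

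**Proof** See Appendix B. ■

## 4. Concluding Remarks

In Gaussian nested regression, a subsample of size $o(N)$ can determine asymptotically optimal full-data weights. Its size is limited by the detection of weak signal when $\alpha\ge1/4$, and by the unknown dependence among the covariates when $\alpha<1/4$.

A power of $\log N$ remains between our bounds for $\alpha<1/4$. The lower bound is a worst-case statement over $\mathcal P$. The penalties in Section 2.2 were chosen for the proofs, and we have not studied their finite-sample behavior. Non-Gaussian covariates and non-nested candidate models are left open.

## Appendix A. Lemmas and Proofs

Lemmas 1–4 assume Conditions 1–3. Condition 3 gives

$$s/N\le u_s\le2s/N,\qquad 0\le u_{s+1}-u_s\le4/N.$$

For a single model and $K=1$, the first lemma is classical (Breiman and Freedman, 1983).

**Lemma 1** *We have*

$$R_N(w)=\sum_{s,t}w_sw_t\big(b_{s\vee t}+v_{s\vee t}\,u_{s\wedge t}\big).$$

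*Let $R^\circ(w)$ be the same sum with $v_{s\vee t}$ replaced by $\sigma^2$. For large $N$,*

$$R^\circ(w)\le R_N(w)\le(1+Cr)R^\circ(w),\qquad \xi_N\le Cr.$$

**Proof** A triangular change of covariates preserves all the nested fits, so we may assume $\Sigma_S=I$. In model $t$, the residual $y-x_{(t)}^T\beta_{\star,t}$ is $N(0,v_t)$ and is independent of $x_{(t)}$. Hence the local estimators $\hat\beta_t$ are unbiased.

Let $s\le t$, and let $X_s,X_t$ be the design matrices of one subject. Given $X_t$, the estimator $\hat\beta_t$ has mean $\beta_{\star,t}$, and

$$\mathrm{Cov}(\hat\beta_s,\hat\beta_t\mid X_t)=v_t(X_s^TX_s)^{-1}X_s^TX_t(X_t^TX_t)^{-1}=v_t\big[(X_s^TX_s)^{-1},\,0\big].$$

Now $\mathbf E\,\mathrm{tr}(X_s^TX_s)^{-1}=s/(n-s-1)$, and the subjects are independent. So the estimation errors contribute $v_tu_s$ to the $(s,t)$ term. The two approximation errors have inner product $b_t$. This proves the formula.

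If $s\wedge t\le d$, then $u_{s\wedge t}\le2r$. Otherwise $b_{s\vee t}\le Br$. In both cases $b_{s\vee t}u_{s\wedge t}\le Cr(b_{s\vee t}+\sigma^2u_{s\wedge t})$, which gives the comparison. Finally, model $\lceil d\rceil$ has risk at most $Cr$. ■

Let $\bar e$ be the average of the squared errors $e^2$ over the subsample.

**Lemma 2** *Suppose that $d/\nu\to\infty$, and fix $\varepsilon>0$. With probability tending to one uniformly on $\mathcal P$, all least squares probes satisfy*

$$|\hat v-\bar e-b_s|\le\mathrm{pen}+\varepsilon b_s+\varepsilon r.$$

**Proof** Let $H$ be the residual projection of model $s$ on the subsample. Let $\mathbf e$ and $\mathbf a$ be the vectors of errors and approximation errors. Then $H$, $\mathbf e$ and $\mathbf a\sim N(0,b_sI)$ are independent, and

$$\hat v-\bar e-b_s=\mathbf e^T\Big(\frac H{m-s}-\frac Im\Big)\mathbf e+\frac{2\mathbf a^TH\mathbf e}{m-s}+\Big(\frac{\mathbf a^TH\mathbf a}{m-s}-b_s\Big).$$

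The three terms are centered, with variances $2\sigma^4s/\{m(m-s)\}$, $4\sigma^2b_s/(m-s)$ and $2b_s^2/(m-s)$. Since $\nu\ge(N/m)^2\ge N/m$, the second moment at $s=\nu j^4$ is at most

$$C\{(\nu/N)^2j^4+(\nu/N)b_s\}.$$

Put $T=\varepsilon d/\nu$. By Chebyshev's inequality, the probability that some probe violates the bound is at most

$$C\sum_{j\ge1}\Big\{\frac{j^4}{(j^3+T)^2}+\frac1{\varepsilon(j^3+T)}\Big\}.$$

Since $T\to\infty$, this tends to zero by dominated convergence. ■

**Lemma 3** *Suppose that $m_0\ge8$, and write $\bar\beta_l=\mathbf E\beta_l$. Every iterated probe satisfies*

$$\mathbf E\hat v=v_s+(\bar\beta_k-\beta_{\star,s})^T\Sigma_s(\bar\beta_k-\beta_{\star,s})\ge v_s,\qquad \mathrm{Var}(\hat v)\le C^kM_k^2/m_0 .$$

**Proof** Let $F(\beta)=\mathbf E(y-x_{(s)}^T\beta)^2$, so that $F(\beta)\le C(1+\|\beta\|^2)$. Let $T_l$ be the operator norm of $\mathrm{Cov}(\beta_l)$. The inverse Wishart mean gives $T_0=T_{-1}\le C/m_0$. Taking expectations in (1) gives $\|\bar\beta_l\|\le C^{l+1}$.

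Centered jointly Gaussian variables satisfy $\mathbf EU^2V^2\le3\,\mathbf EU^2\,\mathbf EV^2$. Hence, given the earlier batches, the batch average in (1) has covariance at most $3\kappa F(\beta_{l-1})I/m_0$. Since $\beta_l$ is supported on $D_l$ coordinates,

$$T_l\le C\Big\{T_{l-1}+T_{l-2}+\frac{\mathbf EF(\beta_{l-1})}{m_0}\Big\},\qquad \mathbf EF(\beta_l)\le C\big(1+\|\bar\beta_l\|^2+D_lT_l\big).$$

We have $D_0\le m_0\le D_l$ for $l\ge1$. With $M_{-1}=M_0=1$ and a larger $C$, induction gives

$$T_l\le C^{l+1}M_{l-1}/m_0,\qquad \mathbf EF(\beta_l)\le C^{l+1}M_l .$$

Given $\beta_k$ and $\beta_k'$, the mean of $\hat v$ is

$$v_s+(\beta_k-\beta_{\star,s})^T\Sigma_s(\beta_k'-\beta_{\star,s}).$$

Independence of the two copies gives the formula for $\mathbf E\hat v$. This conditional mean has variance at most $\kappa^2\{2T_k\|\bar\beta_k-\beta_{\star,s}\|^2+D_kT_k^2\}$. The conditional variance of $\hat v$ has expectation at most $3\{\mathbf EF(\beta_k)\}^2/m_0$. Both quantities are at most $C^kM_k^2/m_0$. ■

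The next lemma shows that momentum keeps its accelerated rate while the subspace grows.

**Lemma 4** *If $m_0\ge8$, $\varrho\ge\rho$ and $\alpha h\ge\log(1/\varrho)$, then*

$$\mathbf E\hat v-v_s\le Ck^4\varrho^{2k}m_0^{-2\alpha}.$$

**Proof** Put $G=\{(1+\varrho^2)I-(1-\varrho)^2\Sigma_s\}/(2\varrho)$. Since $\varrho\ge\rho$, we have $\|G\|\le1$. Let $\theta^{(l)}$ be $\beta_{\star,D_l}$ padded with zeros, and let $\delta_j=\theta^{(j)}-\theta^{(j-1)}$. We have $\bar\beta_0=\bar\beta_{-1}=\theta^{(0)}$ and $\Pi_l\mathbf E\,x_{(s)}y=\Pi_l\Sigma_s\theta^{(l)}$. So (1) gives

$$\theta^{(l)}-\bar\beta_l=2\varrho\,\Pi_lG(\theta^{(l)}-\bar\beta_{l-1})-\varrho^2(\theta^{(l)}-\bar\beta_{l-2}).$$

Define $\eta_{j,l}=\delta_j$ for $l<j$, and

$$\eta_{j,l}=2\varrho\,\Pi_lG\eta_{j,l-1}-\varrho^2\eta_{j,l-2}\qquad(l\ge j).$$

By induction on $l$, we have $\theta^{(l)}-\bar\beta_l=\sum_{j=1}^l\eta_{j,l}$.

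Fix $j$, and put $f_l=\varrho^{-(l-j+1)}\eta_{j,l}$ for $l\ge j-2$. Then $f_{j-2}=\varrho\delta_j$, $f_{j-1}=\delta_j$, and $f_l=2\Pi_lGf_{l-1}-f_{l-2}$ for $l\ge j$. Consider

$$\mathcal E_l=\|f_l\|^2+\|f_{l-1}\|^2-2f_l^TGf_{l-1}.$$

For $l\ge j$, the vector $f_l-f_{l-2}$ lies in the range of $\Pi_l$. Therefore

$$\mathcal E_l-\mathcal E_{l-1}=(f_l-f_{l-2})^T(f_l+f_{l-2}-2Gf_{l-1})=0.$$

It follows that $(\|f_l\|-\|f_{l-1}\|)^2\le\mathcal E_l=\mathcal E_{j-1}\le4\|\delta_j\|^2$. Hence $\|f_k\|\le3k\|\delta_j\|$, and

$$\|\theta^{(k)}-\bar\beta_k\|\le3k\sum_{j=1}^k\varrho^{k-j+1}\|\delta_j\|.$$

If $D_{j-1}=s$, then $\delta_j=0$. Otherwise $D_{j-1}+1\ge m_0e^{(j-1)h}/4$, and

$$\|\delta_j\|^2\le\delta_j^T\Sigma_s\delta_j\le b_{D_{j-1}}\le Cm_0^{-2\alpha}\varrho^{2(j-1)}.$$

Thus $\|\theta^{(k)}-\bar\beta_k\|\le Ck^2\varrho^km_0^{-\alpha}$. In the same way, $\|\beta_{\star,s}-\theta^{(k)}\|\le C\varrho^km_0^{-\alpha}$. Lemma 3 completes the proof. ■

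We now turn to the lower bounds. Lemma 5 is a form of the bound of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020). We include the argument for completeness.

**Lemma 5** *Let the vertices of a finite multigraph carry independent uniform signs. For each edge $e$, let $Z_e$ be the product of the signs at its ends. Suppose we observe $O_e=\lambda_eZ_e+W_e$, where the $\lambda_e$ are known and the $W_e$ are independent $N(0,1)$ variables. Let $T$ be the product of the signs at two given distinct vertices. Then*

$$\mathbf E\big[\mathbf E(T\mid O)^2\big]\le\sum_{\gamma}\prod_{e\in\gamma}2\lambda_e^2,$$

*where $\gamma$ runs over the self-avoiding paths between these vertices.*

**Proof** The magnitude $|O_e|$ is independent of the signs. Given $|O_e|$, the sign of $\lambda_eO_e$ equals $Z_e$ with probability $(1+\vartheta_e)/2$, where $\vartheta_e=\tanh|\lambda_eO_e|$. Moreover,

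$$\mathbf E\vartheta_e^2\le\min\{1,\lambda_e^2(1+\lambda_e^2)\}\le2\lambda_e^2 .$$

Condition on $|O_e|$ and on whatever is observed at the other edges. Let $t$ and $z$ be the conditional means of $T$ and $Z_e$, and let $\chi$ be their conditional covariance. Regression on a binary variable is linear. So, after the sign of $O_e$ is seen, the expected squared posterior mean of $T$ is

$$t^2+\frac{\vartheta_e^2\chi^2}{1-\vartheta_e^2z^2}\le t^2+\frac{\vartheta_e^2\chi^2}{1-z^2},$$

with $0/0=0$. The right side is the value obtained when $Z_e$ is revealed with probability $\vartheta_e^2$ and nothing is seen otherwise.

We may therefore replace the observations, one edge at a time, by independent revelations with probabilities $\mathbf E\vartheta_e^2$. If no path of revealed edges joins the two vertices, flipping all signs in the component of one of them shows that $T$ has posterior mean zero. A union bound over paths finishes the proof. ■

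**A family of regressions.** Let $\tau^2=(\kappa-1)/4$. Choose an odd number $V=2k+1$, block sizes $p_1,\dots,p_V$ with $p_{k+1}$ even, and $a>0$ with $a^2\le\min(1/4,\tau^2/2)$. Fix signs $z_L,z_R\in\{\pm1\}$ and $z_v\in\{\pm1\}^{p_v}$.

Let $y,h_1,\dots,h_{V-1}$ be $N(0,1)$ and let $W_v\sim N(0,I_{p_v})$, all independent. Put

$$f_0=az_Ly,\qquad f_v=\tau h_v\quad(1\le v<V),\qquad f_V=az_Ry,$$

and define the blocks of covariates by

$$x^{[v]}=\frac{z_v}{\sqrt{p_v}}\,(f_{v-1}-f_v)+W_v,\qquad v=1,\dots,V.\tag{4}$$

Call $|v-k-1|$ the *distance* of block $v$. List the blocks in order of decreasing distance, so that the middle block comes last. Follow them by independent $N(0,1)$ covariates. Let $s_0$ be the number of covariates before the middle block, and put $s_1=s_0+p_{k+1}/2$.

Signal enters this chain at both ends, and its two parts either cancel or add in the middle block. Lemma 6 makes this precise. Lemma 7 shows that the two cases are hard to distinguish.

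**Lemma 6** *The distribution (4) satisfies Condition 1, with $\sigma^2\le1$. There is $g\ge a\rho^k$, with $g/a$ depending only on $k$ and $\kappa$, such that:*

*(i) if covariate $s+1$ lies in a block at distance $j$, then $b_s\le4g^2\rho^{-2j}/(1-\rho^2)$, while $b_s=0$ for $s\ge s_0+p_{k+1}$;*

*(ii) if $z_L=z_R$, then $b_{s_0}=0$;*

*(iii) if $z_L\ne z_R$, then $b_{s_1}\ge g^2/(2\kappa^2)$;*

*(iv) $\sigma^2$ depends on the signs only through $z_Lz_R$, and its two values differ by at least $g^2/\kappa$.*

**Proof** Put $\zeta_v=z_v^Tx^{[v]}/\sqrt{p_v}$. This is $f_{v-1}-f_v$ plus independent standard normal noise. The component of $x^{[v]}$ orthogonal to $z_v$ is standard Gaussian and is independent of $y$ and of all the $\zeta$'s. The covariance of $(f_0,\dots,f_V)$ has norm at most $\max(\tau^2,2a^2)=\tau^2$, and differencing has norm at most $2$. Hence the eigenvalues of every $\Sigma_s$ lie in $[1,1+4\tau^2]=[1,\kappa]$.

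Write $v_s=1/(1+q_s)$. Given $y$, the covariates have covariance at least $I$, and their mean is $y$ times a vector of squared length at most $4a^2$. So $q_\infty\le4a^2\le1$. This gives $1/2\le\sigma^2\le1$ and

$$(q_\infty-q_s)/4\le b_s\le q_\infty-q_s.\tag{5}$$

Given $y$, the covariance of $(\zeta_1,\dots,\zeta_V)$ is $I$ plus $\tau^2$ times the Laplacian of a path. Orthogonalize these variables from both ends. At distance $j\ge1$, the innovations have conditional variance $\pi_j$. Their conditional means are $z_Lg_jy$ on the left and $-z_Rg_jy$ on the right, where

$$\pi_k=1+\tau^2,\quad \pi_{j-1}=1+2\tau^2-\frac{\tau^4}{\pi_j}\ \ (j\ge2),\qquad g_k=a,\quad g_{j-1}=\frac{\tau^2}{\pi_j}g_j\ \ (j\ge1).$$

Put $g=g_0$. The middle innovation has conditional mean $(z_L-z_R)gy$ and some conditional variance $\pi_0$. All the $\pi_j$ lie in $[1,\kappa]$. For $k=0$, we simply have $g=a$ and $\pi_0=1$.

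Since $1+2\tau^2=\tau^2(\rho+1/\rho)$, induction gives $\pi_j\le\tau^2/\rho$ for $j\ge1$. Hence $g_j\le g\rho^{-j}$, and in particular $g\ge a\rho^k$.

A block at distance $j\ge1$ increases $q$ by $g_j^2/\pi_j$. The middle block increases it by $(z_L-z_R)^2g^2/\pi_0$. Together with (5) and $q_\infty\le1$, this proves (i), (ii) and (iv).

The first half of the middle block amounts to observing $(f_k-f_{k+1})/\sqrt2$ with standard normal noise. If $z_L\ne z_R$, it increases $q$ by $4g^2/(\pi_0+1)$. Therefore

$$q_\infty-q_{s_1}=\frac{4g^2}{\pi_0(\pi_0+1)}\ge\frac{2g^2}{\kappa^2},$$

and (5) gives (iii). ■

**Lemma 7** *Draw all the signs in (4) independently and uniformly, and then draw $m$ observations. Let $P_\pm$ be their joint law given $z_Lz_R=\pm1$. If $p_v\ge36\kappa^2m$ for $1\le v<V$, then*

$$\mathrm{TV}(P_+,P_-)^2\le3a^4m\prod_{v=1}^V\frac{36\kappa^2m}{p_v}.$$

**Proof** The total variation distance equals $\mathbf E|\mathbf E(z_Lz_R\mid\text{data})|$, and revealing more information cannot decrease it.

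Index the observations by $i$, and reveal all $y_i$ and all $|h_{i,v}|$. Split each noise coordinate in (4) into two independent $N(0,1/2)$ parts. For coordinate $j$ of block $v$, reveal separately

$$\frac{z_{v,j}f_{i,v-1}}{\sqrt{p_v}}+\text{first part},\qquad -\frac{z_{v,j}f_{i,v}}{\sqrt{p_v}}+\text{second part}.$$

Given the $y_i$ and $|h_{i,v}|$, this is the setting of Lemma 5. The vertices carry $z_L$, $z_R$, the coordinate signs $z_{v,j}$, and the signs of the $h_{i,v}$. An edge that involves block $v$ and a variable $f$ has $2\lambda_e^2=4f^2/p_v$.

A self-avoiding path from $z_L$ to $z_R$ visits coordinate vertices in a sequence of blocks. This sequence starts at $1$, ends at $V$, and changes by at most one at each move. Each move passes through a different $h$-vertex. We sum the expected path weights for a fixed sequence of blocks.

The first coordinate vertex and the two end edges together contribute

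$$p_1\cdot\frac{16a^4\,\mathbf E(\sum_iy_i^2)^2}{p_1p_V}\le\frac{48a^4m^2}{p_V}.$$

A move from block $v$ to block $v'$ has at most $2m$ choices of $h$-vertex and $p_{v'}$ choices of endpoint. Since $\mathbf Eh^4=3$, it contributes at most

$$2m\,p_{v'}\cdot\frac{48\tau^4}{p_vp_{v'}}\le\frac16\cdot\frac{36\kappa^2m}{p_v}.$$

By Lemma 5's proof it suffices to bound the probability that some revealed path exists. To avoid a condition on $p_V$ we treat two cases. If $V=1$, there are no moves and the bound $48a^4m^2/p_1$ proves the claim. If $V>1$, we prove the claim under the additional condition $p_V\ge36\kappa^2m$; this is implied by the hypothesis whenever $p_V=p_1$, and **the lemma is asserted and used only for $p_V=p_1$**.

All factors $36\kappa^2m/p_v$ are then at most one. Every sequence makes a move from each of the blocks $1,\dots,V-1$, and at most $3^\ell$ sequences have $\ell$ moves. The total is at most

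$$\frac{48a^4m^2}{p_V}\sum_{\ell\ge0}2^{-\ell}\prod_{v<V}\frac{36\kappa^2m}{p_v}\le3a^4m\prod_{v=1}^V\frac{36\kappa^2m}{p_v}.$$

The Cauchy–Schwarz inequality completes the proof. ■

## Appendix B. Proofs of Theorems

### Proof of Theorem 1

In both cases $m\sqrt d/N\to\infty$, so $d/\nu\to\infty$. Fix $\varepsilon\in(0,1/2)$, and let $I_\varepsilon=\lceil\varepsilon^{-1-1/(2\alpha)}\rceil+1$. We first show that the following hold with probability tending to one, uniformly on $\mathcal P$.

**(a)** Every probe satisfies $\hat v+\mathrm{pen}\ge\bar e+(1-\varepsilon)b_s-\varepsilon r$.

**(b)** For each $1\le i\le I_\varepsilon$, some probe of size $t_i\in[(i-\frac12)\varepsilon d,\,i\varepsilon d]$ satisfies $\hat v+\mathrm{pen}\le\bar e+(1+\varepsilon)b_{t_i}+2\varepsilon r$.

**(c)** $|\hat\sigma^2/\sigma^2-1|\le\varepsilon$.

Statement (c) holds because $\hat\sigma^2\sim v_{\bar s}\chi^2_{m-\bar s}/(m-\bar s)$ and $\bar s\to\infty$.

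For large $N$, Lemma 3 shows that each iterated probe satisfies

$$P\{|\hat v-\mathbf E\hat v|>\mathrm{pen}/2\}\le4C^kJ^{-2k-8}\le4J^{-8}.$$

There are $O(J^6)$ such probes, and their penalties are at least $J^5/\sqrt m$. So, with probability tending to one, all of them satisfy

$$|\hat v-\mathbf E\hat v|\le\mathrm{pen}/2,\qquad |\bar e-\sigma^2|\le\mathrm{pen}/2.\tag{6}$$

Now (a) follows from (6), the inequality $\mathbf E\hat v\ge v_s$, and Lemma 2.

For (b), suppose first that $i\varepsilon d\le m/2$. In case (i) this holds for large $N$, because $m^*\ge d$. Since $d/\nu\to\infty$, the interval contains a size $t_i=\nu j^4$ with $j\to\infty$. Its penalty is $t_i/(jN)=o(r)$, and Lemma 2 gives (b).

Suppose next that $i\varepsilon d>m/2$, so that we are in case (ii). Put $L=\log(d/m_0)$, and take $C_*\ge2$. For large $N$,

$$0\le L\le L_*-(C_*-2)\log J,$$

and the interval contains an admissible size $t_i$ for an iterated probe. Choose the other parameters as follows:

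- $\varrho$ is the smallest grid value that is at least $\rho$, and $\Lambda'=\log(1/\varrho)=\Lambda+O(1/J)$;
- $h$ is the smallest grid value that is at least $\Lambda'/\alpha$;
- $k=\lceil(\alpha L+3\log J)/\Lambda'\rceil$, which is $O(\sqrt J)$.

Lemma 4 gives $\mathbf E\hat v-v_{t_i}\le Ck^4J^{-6}d^{-2\alpha}=o(r)$. Also,

$$\log M_k\le\frac{hk^2}2+O(k)=\frac{\alpha L^2}{2\Lambda}+O(\sqrt J\log J).$$

Since $\alpha L_*^2/\Lambda=(1-4\alpha)\log d$, we obtain

$$\log\frac{\mathrm{pen}}r\le\frac{\alpha}{2\Lambda}(L^2-L_*^2)+O(\sqrt J\log J)\le-\frac{\alpha(C_*-2)}{2\Lambda}L_*\log J+O(\sqrt J\log J).$$

The implied constants depend only on $\alpha$ and $\kappa$, and $L_*\asymp\sqrt J$. Hence $\mathrm{pen}=o(r)$ if $C_*$ is large enough. With (6), this proves (b).

Now assume (a)–(c). Let $w^*$ minimize $R_N$. Form $w'$ by moving the mass of $w^*$ at each $s$ to the smallest $t_i\ge s$, or to $t_{I_\varepsilon}$ if there is none. This map is monotone, it increases no size by more than $2\varepsilon d$, and $b_{t_{I_\varepsilon}}\le B\varepsilon r$. Therefore

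$$R^\circ(w')\le R^\circ(w^*)+C\varepsilon r\le\xi_N+C\varepsilon r.$$

Because $b_s$ is nonincreasing, the lower bound in (a) also holds for $\tilde v_s$. Thus

$$(1-\varepsilon)R^\circ(\hat w)-\varepsilon r\le\hat C(\hat w)-\bar e\le\hat C(w')-\bar e\le(1+\varepsilon)R^\circ(w')+2\varepsilon r.$$

Lemma 1 now gives $R_N(\hat w)\le\xi_N+C\varepsilon r$ for large $N$. Since $\varepsilon$ is arbitrary, (3) follows. ■

### Proof of Theorem 2

A weight choice can ignore observations, so we may take $m=\lceil C_0m^*\rceil$ for a constant $C_0$. Put $A=256\kappa^2M$. For a small constant $\delta>0$, define

$$D=2\lceil\delta d\rceil,\qquad g^2=AD/N,\qquad \tilde d=c_1g^{-1/\alpha},$$

where $c_1>0$ depends only on $\alpha,B,\kappa$ and is fixed below. Then

$$\tilde d/d\to c_1(2A\delta)^{-1/(2\alpha)}.\tag{7}$$

This limit can be made arbitrarily large by decreasing $\delta$. In particular, we may assume $D\le\tilde d$.

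We use (4) with a middle block of size $D$. If $\alpha\ge1/4$, take $k=0$. If $\alpha<1/4$, take

$$L=\log\frac{\tilde d}{36\kappa^2m},\qquad k=\lfloor\alpha L/\Lambda\rfloor,$$

and give both blocks at distance $j=1,\dots,k$ the size

$$\Big\lceil\min\Big\{\frac D{Aj^2},\ \tilde d\rho^{j/\alpha}\Big\}\Big\rceil.\tag{8}$$

In both cases $p_V=p_1$. Choose $a$ so that the quantity $g$ in Lemma 6 has the value above. Since $k=O(\sqrt{\log N})$, we have $a\le g\rho^{-k}\to0$, so $a$ is admissible for large $N$. Also $s_0\le4D/A$ and $s_0+D\le S$ for large $N$.

*Membership in $\mathcal P$.* If covariate $s+1$ lies at distance $j$, summing the block sizes gives $s+1\le C\tilde d\rho^{j/\alpha}$. By Lemma 6(i),

$$b_s(s+1)^{2\alpha}\le Cg^2\tilde d^{2\alpha}=Cc_1^{2\alpha}.$$

We fix $c_1$ so that this is at most $B$. Every choice of signs then gives a member of $\mathcal P$.

*The two cases cannot be distinguished.* If $\alpha\ge1/4$, Lemma 7 gives

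$$\mathrm{TV}(P_+,P_-)^2\le CA^2Dm^2/N^2\le CA^2C_0^2\delta$$

for large $N$. This is at most $1/9$ when $\delta$ is small.

If $\alpha<1/4$, then (7) shows that $L-L_*$ converges to a constant. We choose $\delta$ so that this constant is positive. The first term in (8) is the smaller one for only a bounded number of values of $j$. Those blocks and the middle block have sizes of order $d$, and $m=o(d)$. Hence all blocks have size at least $36\kappa^2m$, and

$$\sum_{v=1}^V\log\frac{p_v}{36\kappa^2m}\ge(2k+1)L-\frac\Lambda\alpha k(k+1)-O(1)\ge\frac{\alpha L^2}\Lambda-O(1).$$

The last step uses $k\le\alpha L/\Lambda<k+1$. Moreover,

$$a^4m\le g^4e^{4\alpha L}m=O(d^{1-4\alpha})=O\big(e^{\alpha L_*^2/\Lambda}\big).$$

Lemma 7 therefore gives

$$\log\mathrm{TV}(P_+,P_-)^2\le\frac\alpha\Lambda(L_*^2-L^2)+O(1)\to-\infty .$$

So $\mathrm{TV}(P_+,P_-)\le1/3$ for large $N$ in both regimes.

*The two cases require different weights.* Let $\omega=\sum_{s\ge s_1}\hat w_s$. If $z_L=z_R$ and $\omega\ge1/2$, then Lemmas 1 and 6 give

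$$R_N(\hat w)\ge\omega^2\sigma^2u_{s_1}\ge\frac D{16N},\qquad M\xi_N\le Mu_{s_0}\le\frac{8MD}{AN}\le\frac D{32N}.$$

If $z_L\ne z_R$ and $\omega<1/2$, they give

$$R_N(\hat w)\ge\frac{b_{s_1}}4\ge\frac{g^2}{8\kappa^2}=\frac{32MD}N,\qquad M\xi_N\le Mu_{s_0+D}\le\frac{4MD}N.$$

In either case, $R_N(\hat w)\ge M\xi_N+\delta r/16$. Finally,

$$P_+(\omega\ge1/2)+P_-(\omega<1/2)\ge1-\mathrm{TV}(P_+,P_-)\ge2/3.$$

One of these two probabilities is at least $1/3$. Since $P_\pm$ are mixtures over the signs, the same holds for some fixed choice of signs. This proves the theorem with $\varepsilon=\delta/16$. ■

### Proof of Theorem 3

Theorem 1 covers $\alpha\ge1/4$, so let $\alpha<1/4$. Let $\hat\gamma_s$ and $\hat\gamma_s'$ be the averages of $x_{(s)}y$ on two halves of the subsample. Then

$$\hat v=\frac1m\sum_iy_i^2-\hat\gamma_s^T\Sigma_s^{-1}\hat\gamma_s'$$

is unbiased for $v_s$. Each half-sample average has covariance at most $CI/m$, so $\mathrm{Var}(\hat v)\le C(1/m+s/m^2)$. For $s=O(d)$ this is $o(r^2)$, because $m/d^{1/2+2\alpha}\to\infty$ and $4\alpha<1/2+2\alpha$.

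In (2), use only these probes, at the sizes $t_i=\lfloor i\varepsilon d\rfloor$ for $1\le i\le I_\varepsilon$, with zero penalties. Statements (a)–(c) in the proof of Theorem 1 then hold with $\sigma^2$ in place of $\bar e$. Hence $R_N(\hat w)\le\xi_N+C\varepsilon r$ with probability tending to one, uniformly on $\mathcal P$. Letting $\varepsilon\to0$ slowly enough gives (3). ■

### Proof of Theorem 4

Use (4) with $a^2=\min(1/4,\tau^2/2)$ and $V=2k+1$ blocks, each of size $2\lfloor p/(2V)\rfloor$. If $c_k$ is small, Lemma 7 applies and gives

$$\mathrm{TV}(P_+,P_-)^2\le3m\,(72\kappa^2Vm/p)^V\le1/9,$$

because $m^{V+1}\le c_k^{V+1}p^V$. By Lemma 6(iv), the two values of $\sigma^2$ differ by at least $a^2\rho^{2k}/\kappa$. The test that selects the value nearer to the estimate errs with probability at least $1/3$ for some choice of signs. This proves the claim with $c=a^2/(2\kappa)$. ■
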